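# Counting the Release Patterns of Stochastic Dynamic Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

A synapse with facilitation and depression turns a spike train into a pattern of releases ($R$) and failures ($F$). Maass and Zador asked which patterns their threshold model of a synapse can produce with probability arbitrarily close to 1. They showed that all patterns are available on every train of 3 spikes, and that $RFRR$ is the only exception for 4 spikes.

We treat trains with any number $n$ of spikes in the same model. A pattern is available on every train if and only if it does not contain $RFRR$ as a subsequence, and some trains admit only these $(n^3+5n+6)/6$ patterns. Our main result concerns the opposite extreme. For every fixed number of internal variables, the largest number of patterns available on one train of $n$ spikes, of unrestricted duration, is $n^{\Theta(\log n)}$. One depression variable already gives $n^{(1/2-o(1))\log_2 n}$ patterns, and a fixed number of further time scales can change only the constant in the exponent.

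## 1 Introduction

Whether a spike is transmitted at a synapse depends on the recent past. Earlier spikes facilitate release, earlier releases depress it, and both effects act on several time scales [Zucker, 1989]. Synapses with different time constants may therefore extract different patterns from the same spike train. The number of these patterns measures how much can be achieved by tuning a single synapse.

This question was raised in [Maass and Zador, 1997]. Theorems 2.1 and 2.2 of that paper show that all 8 patterns of length 3, and all patterns of length 4 other than $RFRR$, can be realized on every spike train. They also show that $RFRR$ cannot be realized when the first interspike interval exceeds the third, however many internal variables the synapse has. The later article [Maass and Zador, 1999] uses a different release rule, which we do not consider here. We know of no earlier extension of the two theorems to an arbitrary number of spikes.

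The closest counting results concern integrate-and-fire neurons. In [Zador and Pearlmutter, 1996] the time constant and the threshold vary, but the output is a single decision. A neuron with fixed parameters produces $O(T^2)$ spike trains in $T$ steps as its constant input varies [Nguyen et al., 2025]. For a neuron with one adaptation variable and fixed parameters, a cubic bound over all initial states follows from a dominance argument [Hard Resets, 2026, Theorem 16]. We have to deal with two further difficulties. Several variables are driven by the output, so that neither of two states need dominate the other. In addition, all time constants and thresholds are free.

We now describe the model. A spike train $\underline t$ is a sequence $t_1<\dots<t_n$ of positive integers, with interspike intervals $I_k=t_{k+1}-t_k$. The response is a release pattern $\underline p\in\{R,F\}^n$. A synapse of *order* $d$ has $d$ facilitation variables, driven by arriving spikes, and $d$ depression variables, driven by actual releases. Their values at spike $k$ are

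$$(1)\qquad C_i(k)=\sum_{j\le k}c_i^{\,t_k-t_j},$$

$$(2)\qquad V_i(k)=\sum_{j<k,\ p_j=R}v_i^{\,t_k-t_j},$$

where $i=1,\dots,d$ and $c_i,v_i\in(0,1)$. Given the earlier outcomes, spike $k$ causes a release with probability

$$\max_i\sigma\big(\alpha_i(C_i(k)-\Theta_i)\big)\cdot\prod_i\sigma\big(\beta_i(\theta_i-V_i(k))\big),\qquad \sigma(y)=\frac1{1+e^{-y}}.$$

The thresholds $\Theta_i,\theta_i$ and the gains $\alpha_i,\beta_i$ are nonnegative. Order 1 is the basic model of [Maass and Zador, 1997], and higher orders give their extended model. Their depression variable is our $V_i/v_i$; the factor is absorbed in $\theta_i$ and $\beta_i$. For order 1 we omit the index $i$.

A pattern is *realizable* on $\underline t$ if, for some decay factors and thresholds, its probability tends to 1 as all gains tend to infinity. The realizable patterns are exactly those produced, for some decay factors and thresholds, by the rule

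$$(3)\qquad p_k=R\iff C_i(k)\ge\Theta_i\text{ for some }i,\ \text{ and }\ V_i(k)\le\theta_i\text{ for all }i.$$

Indeed, suppose that (3) produces $\underline p$. Slightly lowering each positive $\Theta_i$ and raising each $\theta_i$ makes all comparisons strict without changing their outcomes, and then the probability of $\underline p$ tends to 1. Conversely, the outcome prescribed by (3) always has conditional probability at least $2^{-d-1}$. Any other pattern therefore has probability at most $1-2^{-d-1}$, whatever the gains.

We work with (3) from now on, and call spike $k$ *enabled* if $C_i(k)\ge\Theta_i$ for some $i$. Let $N_d(\underline t)$ be the number of patterns realizable on $\underline t$ by synapses of order $d$. Repeating a variable does not affect (3), so $N_d(\underline t)$ is nondecreasing in $d$. We write $\log$ for $\log_2$.

Section 2 determines the minimum of $N_d(\underline t)$ over all trains with $n$ spikes. Section 3 states the main theorem, on the maximum, and Sections 4–6 prove it.

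## 2 Responses That Are Available on Every Spike Train

We say that $\underline p$ *contains* $RFRR$ if it has the letters $R,F,R,R$ in this order at four positions, which need not be adjacent.

**Theorem 2.1** *Let $n\ge1$.*

*(a) A pattern $\underline p\in\{R,F\}^n$ that does not contain $RFRR$ is realizable on every train with $n$ spikes by a synapse of order 1.*

*(b) If $I_j\ge j\,(I_{j+1}+\dots+I_{n-1})$ for all $j$, then no pattern that contains $RFRR$ is realizable on $\underline t$ by a synapse of any order.*

*Consequently, for every $d$, the minimum of $N_d(\underline t)$ over all trains with $n$ spikes is*

$$1+n+\binom n2+\binom n3=\frac{n^3+5n+6}{6}.$$

For (a), observe that $\underline p$ has one of the forms $F^a$, $F^aR^bF^h$, $F^aR^bF^gRF^h$, with $b,g\ge1$ and $a,h\ge0$. Take $c=v$ so close to 1 that $n(1-v^{t_n-t_1})<1/2$. Then $k-1/2<C(k)\le k$. Likewise $\rho-1/2<V(k)\le\rho$ if there are $\rho$ releases before spike $k$.

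The threshold $\Theta=a+1/2$ enables exactly the spikes after the first $a$. This settles the first form. For the second form take $\theta=b-1/2$. For the third, let $l=a+b+g+1$, and let $\theta$ be the value of $V(l)$ along $\underline p$, so that $b-1/2<\theta\le b$. The first $b$ enabled spikes release. The next $g$ fail, because $V$ decreases strictly until spike $l$. Spike $l$ releases, and afterwards $V>b+1/2$.

For (b), let $u\in(0,1)$ and $E\subseteq\{1,\dots,n\}$, and put $U(k)=\sum_{j\in E,\,j<k}u^{t_k-t_j}$. We claim that $U(l)\ge U(k)$ whenever $E$ has an element $j$ with $k\le j<l$. This is clear for $k=1$. For $k>1$ put $w=u^{t_n-t_k}<1$. The hypothesis gives

$$U(k)\le(k-1)u^{I_{k-1}}\le(k-1)w^{k-1}\le w+\dots+w^{k-1}\le\frac w{1-w}.$$

Hence $U(l)\ge w\,(U(k)+1)\ge U(k)$, as claimed.

Taking $E=\{1,\dots,n\}$ shows that each $C_i(k)$ is nondecreasing in $k$. Suppose that (3) produces $R,F,R,R$ at positions $g<k<j<l$. Spike $k$ is enabled because spike $g$ is, so $V_i(k)>\theta_i$ for some $i$. The claim, with $E$ the set of releases, gives $V_i(l)>\theta_i$. This contradicts the release at $l$.

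To count the patterns, read a word from left to right and match the letters of $RFRR$ greedily. A binary word that does not contain $RFRR$ is determined by the set of at most three positions at which a letter is matched, and each such set occurs. ■

For $n=3$ and $n=4$ we recover the 8 and 15 patterns of Maass and Zador.

## 3 The Largest Possible Range of Responses

Theorem 2.1(b) concerns rapidly accelerating trains. Other trains admit many more patterns, and one might expect that several time scales, together with well chosen spike times, would give exponentially many. Our main result shows that they do not.

**Theorem 3.1** *(a) There is an absolute constant $\gamma$ such that, for every $d\ge1$ and every train $\underline t$ with $n\ge2$ spikes,*

$$N_d(\underline t)\le n^{\gamma\,(d+3)!\,\log n}.$$

*(b) If $m\ge1$ and $n\ge(m+1)2^m$, then some train $\underline t$ with $n$ spikes satisfies $N_1(\underline t)\ge2^{m(m+1)/2}$.*

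*Hence, for every fixed $d$, the maximum of $N_d(\underline t)$ over all trains with $n$ spikes is $n^{\Theta(\log n)}$, and it is at least $n^{(1/2-o(1))\log n}$.*

The last assertion follows by taking the largest admissible $m$ in (b), which is $\log n-O(\log\log n)$. Part (a) is proved in Sections 4 and 5, and part (b) in Section 6.

The bound in (a) does not depend on the duration of the train or on the precision of the parameters. Thus, on every train, synapses of a fixed order realize at most a fraction $2^{-n+O(\log^2n)}$ of all patterns. To realize $2^{\Omega(n)}$ patterns on even one train, the order must be at least $(1-o(1))\log n/\log\log n$.

**Remark 3.2** Some restriction on the order is necessary. If $t_k=B^k$ with $B$ large, synapses of order $n$ realize all $2^n$ patterns. Given $\underline p$, produce its initial failures by facilitation, as in Theorem 2.1(a). For each later failure $k$, preceded by $\rho\ge1$ releases, use a depression variable with $v=\exp(-B^{-k-1/2})$ and $\theta=\rho-1/2$. As $B\to\infty$, its value along $\underline p$ tends to the number of earlier releases at the spikes $j\le k$, and to 0 at the spikes $j>k$. So it blocks spike $k$ and blocks no release of $\underline p$. Unused depression variables receive the threshold $n$.

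## 4 How the Response Depends on the Initial State

In this section all spikes are enabled, and the parameters $v_i=e^{-\lambda_i}$ and $\theta_i$ are fixed. We vary instead the initial state $y\in\mathbb R^d$ of the depression variables. The *run* from $y$ is defined by

$$(4)\qquad p_k=R\iff y_i+\sum_{j<k,\ p_j=R}e^{\lambda_it_j}\le\theta_ie^{\lambda_it_k}\quad\text{for all }i.$$

The synapse of Section 1 corresponds to $y=0$.

**Theorem 4.1** *For every train with $n$ spikes and all fixed $\lambda_i>0$ and $\theta_i\ge0$, rule (4) produces at most $(n+1)^{4(d+2)!}$ patterns as $y$ ranges over $\mathbb R^d$.*

We will encode each run as a path, and show that two paths can separate and meet again only a bounded number of times.

Number the variables so that $\lambda_1\le\dots\le\lambda_d$. Fix $\rho\in\{0,\dots,n\}$ and consider only runs with exactly $\rho$ releases. Let $\kappa_1<\dots<\kappa_\rho$ be the indices of the releasing spikes, and put $\tau_m=t_{\kappa_m}$. Set $\kappa_0=0$ and $\tau_0=t_1-1$. Define

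$$Y_i(m)=y_i+\sum_{j=1}^me^{\lambda_i\tau_j}\qquad(0\le m\le\rho),$$

$$q_i(m)=\#\{k:\ \theta_ie^{\lambda_it_k}<Y_i(m-1)\}\qquad(1\le m\le\rho).$$

Thus $q_i(m)$ is a nondecreasing function of $Y_i(m-1)$, and this function is the same for all runs. The indices that it counts form an initial segment of $\{1,\dots,n\}$. Therefore

$$(5)\qquad\kappa_m=1+\max\{\kappa_{m-1},q_1(m),\dots,q_d(m)\}.$$

The *trace* of the run is the function

$$P(m)=\Big(\kappa_m,\ \sum_{j=1}^mq_1(j),\ \dots,\ \sum_{j=1}^mq_d(j)\Big),\qquad0\le m\le\rho.$$

It determines the pattern.

Now compare two runs, and mark the quantities of the second by primes. The runs *meet* at $m$ if $P(m)=P'(m)$. Variable $i$ is *active* in $(a,b]$ if $q_i(m)\ne q_i'(m)$ for some $a<m\le b$.

**Lemma 4.2** *Suppose that two runs meet at $m_0<m_1<\dots<m_s$. Let $T$ be the set of variables active in $(m_0,m_s]$. If $T\neq\emptyset$ and every $i\in T$ is active in each of the intervals $(m_{r-1},m_r]$, then $s\le|T|$.*

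To prove this, put $\Delta_i(m)=Y_i(m)-Y_i'(m)$. We proceed in three steps.

*Step 1. For $i\in T$ and $1\le r\le s$, the function $\Delta_i$ takes a positive and a negative value on $[m_{r-1},m_r]$.* The numbers $q_i(m)-q_i'(m)$ with $m_{r-1}<m\le m_r$ sum to zero, because the runs meet at both ends. They are not all zero, so both signs occur. A nonzero $q_i(m)-q_i'(m)$ has the sign of $\Delta_i(m-1)$.

*Step 2. We have $\max_{i\in T}\Delta_i(m)>0$ for $m_0\le m\le m_{s-1}$.* Otherwise take the least $m$ in this range for which the inequality fails. If $m=m_0$, then $\kappa_m=\kappa_m'$. If $m>m_0$, then some $\Delta_i$ has just decreased, so $\kappa_m<\kappa_m'$. In both cases

$$\kappa_m\le\kappa'_m\quad\text{and}\quad\Delta_i(m)\le0\ \text{ for all }i\in T.$$

These inequalities pass from $m$ to $m+1$ as long as $m<m_s$. Indeed, they give $q_i(m+1)\le q_i'(m+1)$ for $i\in T$, and equality holds for $i\notin T$. By (5) we get $\kappa_{m+1}\le\kappa'_{m+1}$, and hence $\Delta_i(m+1)\le\Delta_i(m)$. So $\Delta_i\le0$ on $[m_{s-1},m_s]$ for all $i\in T$, contrary to Step 1.

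*Step 3. The largest normalized difference can only pass to a variable with a smaller index.* Put $u_i(m)=e^{-\lambda_i\tau_m}\Delta_i(m)/\lambda_i$. Then

$$(6)\qquad u_i(m)=e^{-\lambda_i(\tau_m-\tau_{m-1})}\,u_i(m-1)+\int_0^{\tau_m-\tau_m'}e^{-\lambda_iz}\,dz.$$

For $\delta$ of either sign, $\int_0^\delta e^{-\lambda z}dz$ is nonincreasing in $\lambda$, since its derivative is $-\int_0^\delta ze^{-\lambda z}dz\le0$.

Let $\ell(m)$ be the least index that maximizes $u_i(m)$ over $i\in T$. By Step 2, $u_{\ell(m)}(m)>0$ for $m_0\le m\le m_{s-1}$. Let $m_0<m\le m_{s-1}$ and $\ell=\ell(m-1)$, and consider $j\in T$ with $j>\ell$. Writing $g=\tau_m-\tau_{m-1}>0$, we have

$$e^{-\lambda_jg}u_j(m-1)\le e^{-\lambda_jg}u_\ell(m-1)\le e^{-\lambda_\ell g}u_\ell(m-1).$$

Together with (6) this gives $u_j(m)\le u_\ell(m)$. Hence $\ell(m)\le\ell(m-1)$.

For $r\le s-1$ the function $\ell$ cannot be constant on $[m_{r-1},m_r]$, since $\Delta_\ell$ would then be positive on this whole interval, contrary to Step 1. Thus $\ell(m_0)>\ell(m_1)>\dots>\ell(m_{s-1})$ are $s$ distinct elements of $T$. ■

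Step 2 is a dominance argument of the kind used for one variable in [Hard Resets, 2026]. Step 3 is what allows us to handle several variables.

We now prove Theorem 4.1. Call meeting points $m_0<\dots<m_s$ a *chain of length $s$* if some variable is active in each interval $(m_{r-1},m_r]$. We claim that for a chain of length $s=h!$, at least $h$ variables are active in $(m_0,m_s]$. This is clear for $h=1$. A chain of length $(h+1)!$ splits into $h+1$ consecutive chains of length $h!$, and by induction each has at least $h$ active variables. If only $h$ variables were active altogether, each would be active in all $h+1$ parts, contrary to Lemma 4.2. This proves the claim. In particular, there is no chain of length $(d+1)!$.

We use the Sauer–Shelah lemma [Sauer, 1972, Shelah, 1972], in the manner in which it is applied to systems of unique shortest paths [Abraham et al., 2011]. A family of sets *shatters* $X$ if every subset of $X$ is the intersection of $X$ with a member of the family. The lemma says that a family of subsets of a $G$-element set that shatters no set of $D+1$ elements has at most $\sum_{j\le D}\binom Gj\le(G+1)^D$ members.

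Identify a trace with its graph $\{(m,P(m)):0\le m\le\rho\}$. All graphs lie in a set of size

$$G\le(n+1)^2(n^2+1)^d<(n+1)^{2d+2}.$$

Suppose that they shatter a set of $2(d+1)!+1$ points. One graph contains all these points, so the points have distinct values of $m$, and we list them in increasing order of $m$. Another graph contains exactly the odd-numbered points. The two runs meet at the odd-numbered values of $m$ and do not meet at the even-numbered ones. By (5), runs that meet at $a$ and have no active variable in $(a,b]$ meet throughout $[a,b]$. So the odd-numbered values form a chain of length $(d+1)!$, which is impossible.

There are therefore at most $(n+1)^{4(d+1)(d+1)!}$ traces for each of the $n+1$ values of $\rho$. The total is at most $(n+1)^{4(d+2)!}$. ■

## 5 How the Response Depends on the Parameters

We deduce Theorem 3.1(a) from Theorem 4.1 by repeatedly doubling the length of the part of the train under consideration. The idea of losing a polynomial factor at each doubling comes from the theory of parametric shortest paths; see [Gusfield, 1980], and [Chillara et al., 2026] for several parameters. To obtain a bound that is independent of the duration, we use a consequence of Descartes' rule of signs: a nonzero real Laurent polynomial with at most $K$ terms has fewer than $K$ positive zeros.

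**Lemma 5.1** *Let $f_a,g_a$ $(1\le a\le M)$ be real Laurent polynomials with at most $n$ terms each. The functions $\theta f_a(v)+g_a(v)$ have $O(M^3n^2)$ different sign vectors in $\{-,0,+\}^M$ as $(v,\theta)$ ranges over $(0,1)\times\mathbb R$.*

Each of the polynomials $f_a$, $g_a$ and $f_ag_b-f_bg_a$ has at most $2n^2$ terms. The zeros of those that do not vanish identically divide $(0,1)$ into $O(M^2n^2)$ points and open intervals, on each of which all these polynomials have constant sign. On one such piece, the functions with $f_a=0$ have constant sign. The zeros $\theta=-g_a(v)/f_a(v)$ of the other functions have a fixed order, ties included. So the piece contributes at most $2M+1$ sign vectors. ■

To prove Theorem 3.1(a), we first dispose of facilitation. By Lemma 5.1, the $n$ functions $C_i(k)-\Theta_i$ of $(c_i,\Theta_i)$ have $O(n^5)$ sign vectors. Hence there are $n^{O(d)}$ possible sets of enabled spikes. A spike that is not enabled fails and has no effect on the depression variables. We may therefore fix the set of enabled spikes, delete the others, and renumber. It remains to count the patterns that (4) produces from $y=0$, on a fixed nonempty train with at most $n$ spikes, as $\omega=(v_i,\theta_i)_{i\le d}$ varies.

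For an interval $J$ of spike indices, let $L_J(\omega)$ be the set of patterns that (4) produces on the subtrain $J$ as $y$ ranges over $\mathbb R^d$. By Theorem 4.1,

$$|L_J(\omega)|\le S:=(n+1)^{4(d+2)!}.$$

We need two further properties of these sets.

First, suppose that $J$ consists of $J_1$ followed by $J_2$. Then each member of $L_J(\omega)$ is a member of $L_{J_1}(\omega)$ followed by a member of $L_{J_2}(\omega)$. This holds because the releases in $J_1$ can be absorbed into the initial state for $J_2$.

Second, for a pattern $\underline p$ on $J$ and $k\in J$ put

$$B_k^{\underline p}(v,\theta)=\theta v^{-t_k}-\sum_{j\in J,\ j<k,\ p_j=R}v^{-t_j}.$$

Then $\underline p\in L_J(\omega)$ if and only if there is $y\in\mathbb R^d$ such that, for all $k\in J$,

$$p_k=R\iff y_i\le B^{\underline p}_k(v_i,\theta_i)\ \text{ for all }i.$$

The existence of such a $y$ depends only on how the numbers $B_k^{\underline p}(v_i,\theta_i)$, $k\in J$, are ordered for each $i$. Indeed, two lists with the same order, ties included, are related by an increasing bijection of $\mathbb R$, which we may also apply to $y_i$. So membership is determined by the signs of the functions $B_k^{\underline p}-B_l^{\underline p}$ at the $d$ points $(v_i,\theta_i)$. These functions have the form required in Lemma 5.1.

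For $h=0,\dots,\lceil\log n\rceil$, divide the train into consecutive blocks of $2^h$ spikes, the last of which may be shorter. The *table of level $h$* of $\omega$ is the list of the sets $L_J(\omega)$ for these blocks. There is only one table of level 0, since $L_J(\omega)=\{R,F\}$ for a single spike.

Fix a table of level $h$, and consider all $\omega$ that have this table. By the first property, each block of level $h+1$ has a fixed list of at most $S^2$ candidate patterns. By the second, the table of level $h+1$ is determined by the sign vectors, at the $d$ points $(v_i,\theta_i)$, of a fixed family of at most $n^3S^2$ functions. By Lemma 5.1 there are at most $(Kn^{11}S^6)^d$ possibilities, where $K$ is an absolute constant.

At the last level there is a single block, and the pattern produced from $y=0$ is one of the at most $S$ patterns in its table. Altogether,

$$N_d(\underline t)\le n^{O(d)}\cdot S\cdot(Kn^{11}S^6)^{d\lceil\log n\rceil}\le n^{O((d+3)!\,\log n)},$$

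with absolute implied constants. ■

## 6 Spike Trains with Many Different Responses

We now prove Theorem 3.1(b), using one depression variable and $\Theta=0$. We store $m$ digits in the parameters of the synapse. The train contains short bursts. Exactly one spike of each burst releases, and its position reveals one digit.

A digit can be read only after the influence of the more significant digits has been cancelled by earlier releases. Arranging this leads to a recursion of the Tower of Hanoi type. A similar trade, in which a constant factor in size buys a large factor in the count, underlies the lower bound of [Carstensen, 1983] for parametric shortest paths.

*Step 1: the order of reading.* Consider a vector $r\in\mathbb Z^m$, initially zero. A *move* $(j,a)$, with $a\in\mathbb Z$, is allowed if $r_i=a$ for all $i<j$ and $r_j\ne a$. It replaces $r_j$ by $2r_j-a$.

The following procedure $H(j,b)$ makes $r_1=\dots=r_j=b$ and leaves the other coordinates unchanged.

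- If $j=0$, do nothing.
- If $j>0$ and $r_j=b$, call $H(j-1,b)$.
- Otherwise put $a=2r_j-b$, which differs from $r_j$. Call $H(j-1,a)$, make the move $(j,a)$, and call $H(j-1,b)$.

Run $H(m,1)$. Let $(j_s,a_s)$, $s=1,\dots,L$, be its moves, and let $r^s$ be the vector just before move $s$. Each index $j$ occurs in at least one move, since $r_j$ changes from 0 to 1. It occurs in at most $2^{m-j}$ moves, since there are at most that many calls $H(j,\cdot)$.

*Step 2: reference times.* Choose $\mu>0$ with $\mu|a_s|<1/10$ for all $s$. We construct real times

$$u_0<u_1<w_1<u_2<w_2<\dots<u_L<w_L,\qquad w_1=0.$$

For one of these times $t$, write

$$W(t)=\sum_{\tau<t}e^{-(t-\tau)},\qquad A(t)=\sum_{\tau<t}(t-\tau)e^{-(t-\tau)},$$

where $\tau$ runs over the earlier times in the list. Thus $W(u_0)=0$. For $1\le s\le L$ we require

$$(7)\qquad W(u_s)<1,\qquad W(w_s)=1,\qquad A(w_s)=\tfrac12+\mu a_se^{-w_s}.$$

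Since $w_s\ge0$, the required value of $A(w_s)$ always lies in $(0.4,0.6)$.

For $s=1$ take $u_0=\ln z$ and $u_1=\ln(1-z)$, with $0<z<1/2$. Then $W(u_1)=z/(1-z)<1$ and $W(w_1)=1$. The quantity $A(w_1)=-z\ln z-(1-z)\ln(1-z)$ takes every value in $(0,\ln2)$, so some $z$ satisfies (7).

For $s>1$ take $w_s=w_{s-1}-\ln z$ and $u_s=w_s+\ln(1-2z)$, with $0<z<1/4$. Then $w_{s-1}<u_s<w_s$, and

$$W(u_s)=\frac{2z}{1-2z}<1,\qquad W(w_s)=2z+(1-2z)=1,$$

$$A(w_s)=zA(w_{s-1})-2z\ln z-(1-2z)\ln(1-2z).$$

The last expression tends to 0 as $z\to0$, and to a value greater than $\ln2$ as $z\to1/4$. The required value is continuous in $z$ and stays in $(0.4,0.6)$. The intermediate value theorem gives a $z$ that satisfies (7).

*Step 3: the train and the synapses.* Choose $\varepsilon>0$ so small that

$$(8)\qquad\sum_{j>j_s}|r_j^s-a_s|\,2^j\varepsilon^j<\tfrac12\varepsilon^{j_s}\qquad\text{for all }s.$$

Put $D_s=(r^s_{j_s}-a_s)\varepsilon^{j_s}$, so that $|D_s|\ge\varepsilon^{j_s}$. Define

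$$b_1=0,\qquad b_{s+1}=2b_s+\tfrac12|D_s|,\qquad g_s(\nu)=b_s+\tfrac12|D_s|+\nu D_s.$$

Let $\eta>0$ be a small number, to be chosen last. The train has spikes at $u_0,\dots,u_L$, and for each $s$ it has a *burst* of spikes at the times

$$w_s+\eta e^{-w_s}g_s(\nu),\qquad\nu=0,\dots,2^{j_s}-1.$$

For the moment we allow real spike times. The number of spikes is at most

$$1+\sum_{j=1}^m2^{m-j}(1+2^j)=(m+1)2^m.$$

Let $\xi=(\xi_1,\dots,\xi_m)$ be a vector of digits $\xi_j\in\{0,\dots,2^j-1\}$, and put $x=\sum_j\xi_j\varepsilon^j$. We assign to $\xi$ the synapse with

$$v=e^{-\lambda},\qquad\lambda=1+\frac{\eta x}{\mu},\qquad\theta=1-\frac{\eta x}{2\mu}.$$

These parameters are admissible for small $\eta$. Let $\underline p(\xi)$ be the pattern that releases at $u_0,\dots,u_L$ and, within burst $s$, exactly at the spike $\nu=\xi_{j_s}$. Every index $j$ occurs among the $j_s$, so these $2^{m(m+1)/2}$ patterns are distinct.

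*Step 4: the synapse assigned to $\xi$ produces $\underline p(\xi)$.* Put $G_s=\sum_{q<s}g_q(\xi_{j_q})$. By induction on $s$,

$$G_s=b_s+\sum_jr_j^s\,\xi_j\varepsilon^j.$$

Indeed, adding $g_s(\xi_{j_s})$ replaces $b_s$ by $b_{s+1}$ and $r^s_{j_s}$ by $2r^s_{j_s}-a_s$.

In $G_s-a_sx$ the terms with $j<j_s$ cancel, because move $s$ is allowed. By (8), $G_s-a_sx$ therefore differs from $b_s+\xi_{j_s}D_s$ by less than $|D_s|/2$. In other words,

$$(9)\qquad g_s(\xi_{j_s})-|D_s|<G_s-a_sx<g_s(\xi_{j_s}).$$

It suffices to check rule (3) at each spike, assuming that the earlier outcomes follow $\underline p(\xi)$. As $\eta\to0$ we have $\theta\to1$, while the value of $V$ at $u_s$ tends to $W(u_s)<1$. So these spikes release for small $\eta$.

Next consider a spike of burst $s$, at time $w_s+\eta e^{-w_s}g$, that is not later than the intended release in this burst. The earlier releases are at $u_0,\dots,u_s$ and at $w_q+\eta e^{-w_q}g_q(\xi_{j_q})$ for $q<s$. Expanding (2) to first order in $\eta$ gives

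$$V=W(w_s)-\frac{\eta x}{\mu}A(w_s)-\eta e^{-w_s}g\,W(w_s)+\eta\sum_{q<s}e^{-(w_s-w_q)}e^{-w_q}g_q(\xi_{j_q})+O(\eta^2).$$

By (7), this becomes

$$V-\theta=\eta e^{-w_s}\,(G_s-a_sx-g)+O(\eta^2).$$

The spikes of the burst before the intended release have $g\le g_s(\xi_{j_s})-|D_s|$. By (9) they fail for small $\eta$, and the intended spike releases. At the later spikes of the burst $V$ tends to 2, so they fail.

We have imposed finitely many strict inequalities, so a single $\eta$ works for all $\xi$ and all spikes. The inequalities remain true if the spike times are moved to sufficiently close rationals. Multiply these by a common denominator $Q$, translate them to positive integers, and replace each $v$ by $v^{1/Q}$. This changes no value of $V$. Finally, append spikes until there are $n$. The patterns remain distinct, and Theorem 3.1(b) follows. ■

## 7 Conclusions

In the threshold model of Maass and Zador, the exceptional pattern $RFRR$ is the only obstruction to realizability on all spike trains, for every length. For a fixed number of internal variables, the number of realizable patterns ranges from exactly $(n^3+5n+6)/6$ on the least favorable trains to $n^{\Theta(\log n)}$ on the most favorable ones.

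We have not determined the constant in the exponent, or whether it must grow with the number of variables. The trains of Section 6 also rely on very precise timing, which in discrete time means a very long duration. It remains open how many patterns are possible when the duration is polynomial in the number of spikes.
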